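# Oracle rates for projection structures under structureless noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of projection structures of Belitser and Nurushev, the noise is only assumed to have a small projection onto each candidate subspace. We ask for which families of subspaces this is enough to attain the oracle rate.

In the first part we give the exact answer. The assumption defines a convex set of *structureless* vectors. The optimal local rate is given by the *sections* of this set by sums of two candidate subspaces, whereas penalized least squares is governed by its *projections* onto these sums. Neither is bounded by the oracle rate in general, so the main oracle inequality of the framework needs an extra hypothesis. We also construct confidence balls under the excessive bias restriction without a closure condition on the family.

In the second part we treat particular structures. The oracle rate is attainable for multi-level sparsity. For regression trees with $s$ leaves, the optimal rate can be $s^2$. For $n\times n$ biclustering, every estimator loses an unbounded factor, which is at least $(\log\log n)^{1-o(1)}$ for infinitely many $n$, and a loss of $O(\log n)$ is attainable.

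# Part I. Theory

## 1. Introduction

The data are
$$Y=\theta+\sigma\xi\in\mathbb R^N,\qquad \mathbb E\xi=0,$$
with unknown $\theta$ and known $\sigma>0$. A finite family of structures $I\in\mathcal I$ is given. Each has a linear space $\mathbb L_I$, the orthogonal projection $\mathrm P_I$ onto it, and a complexity $\rho(I)$. The benchmark is the *oracle rate*
$$r^2(\theta)=\min_{I\in\mathcal I}\big\{\|\theta-\mathrm P_I\theta\|^2+\sigma^2\rho(I)\big\}.$$

Oracle inequalities of this type are well known for Gaussian and sub-gaussian noise, which is controlled in every direction (cf. [5, 14, 15, 18]). Belitser and Nurushev [4] proposed to control only the projections $\mathrm P_I\xi$, so that noise is whatever contains none of the structures. For which families does this knowledge separate signal from noise at the oracle rate? What is the best rate when it does not?

Theorem 4.1 of [4] asserts that the oracle rate is always attained, with constants that do not depend on the geometry of the family. Its proof, in Lemma 5.1 there, uses the inequality
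$$\|\mathrm P_{\mathbb L_I+\mathbb L_J}x\|^2\le\|\mathrm P_Ix\|^2+\|\mathrm P_Jx\|^2. \tag{1.1}$$
This holds for commuting projections, as in the sparse sequence model of [3], but not in general.

The assertion itself also fails. Take $\sigma=1$, $\rho\equiv1$, $\mathbb L_1=\mathbb Re_1$ and $\mathbb L_2=\mathbb R(e_1+\varepsilon e_2)$, and let $\xi=\pm e_2/\varepsilon$ with a fair sign. Then $\|\mathrm P_I\xi\|\le1$ for both structures. The parameters $\theta=2e_1/\varepsilon^2\in\mathbb L_1$ and $\theta+2e_2/\varepsilon\in\mathbb L_2$ both have oracle rate 1. Under each of them, $Y$ is their midpoint with probability $1/2$. So under one of them any estimator has squared error at least $\varepsilon^{-2}$ with probability at least $1/2$.

We will see that the same obstruction occurs in standard statistical structures.

## 2. The scope of the paper

### 2.1. Contributions

1. For every family we determine the optimal local rate, in the exponential probability formulation of [4], and construct an adaptive estimator that attains it (Theorem 1). This yields a necessary and sufficient condition for the oracle inequality.
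2. We find the corresponding condition for the penalization method, which is strictly stronger (Theorem 2).
3. Under that condition we obtain confidence balls of oracle size, without the closure condition (A3) of [4] (Theorem 3).
4. We apply these results to multi-level sparsity, where coverage was left open in [4], to regression trees, and to biclustering (Theorems 4–6).

For biclustering we prove that the oracle rate is unattainable, but we do not determine the exact order of the loss.

### 2.2. Related work

Describing a minimax error by a modulus of continuity is the basic idea of optimal recovery [11]. Differences of two models play the same role in null space characterizations of instance optimality [6, 10]. Here the noise is random and only moments of its projections are restricted.

Our estimator combines a residual constraint, as in the Dantzig selector [7], with Lepski's rule [19]. The set $\mathcal B_R$ below is the ball of an atomic norm [8]. The excessive bias restriction (EBR) comes from [2, 4].

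The lower bound for biclustering uses mod 2 homology covers of graphs of large girth. Their embedding into Hilbert space is due to Arzhantseva, Guentner and Špakula [1]. The upper bound uses the random partitions of [9] and a counting argument familiar from net-trees [16].

### 2.3. Organization of the rest of the paper

Section 3 contains the conditions and procedures, Section 4 the general results, and Section 5 their proofs. Part II treats particular structures.

## 3. Preliminaries

### 3.1. Notation

Let $\mathrm P_{IJ}$ be the projection onto $\mathbb L_I+\mathbb L_J$, and let $I_o$ be a minimizer in the definition of $r^2(\theta)$. Put
$$\mathcal I_R=\{I:\rho(I)\le R\},\qquad \Theta_R=\bigcup_{I\in\mathcal I_R}\mathbb L_I.$$
We write $[n]=\{1,\dots,n\}$, and $\lesssim$ hides an absolute constant. A maximum over the empty set is 0. Estimators are non-randomized.

### 3.2. Conditions

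Fix $\alpha\in(0,1]$, $\nu>0$ and $C_\nu\ge1$.

**Condition (A1).** $\mathbb E\xi=0$, and $\mathbb E\exp\{\alpha\|\mathrm P_I\xi\|^2\}\le e^{d_I}$ for all $I\in\mathcal I$.

**Condition (A2).** $\sum_Ie^{-\nu\rho(I)}\le C_\nu$, and $\dim\mathbb L_I\le d_I\le\rho(I)$ for all $I\in\mathcal I$.

These are the conditions of [4], with the addition of $\dim\mathbb L_I\le d_I$, which holds in the examples there. We assume both throughout. The class of all laws satisfying (A1) is denoted by $\mathcal P$, and all upper bounds are uniform over $\mathcal P$.

We do not assume the closure condition (A3) of [4]. It requires that each $\mathbb L_I+\mathbb L_J$ lie in some $\mathbb L_K$ with $\rho(K)\le\rho(I)+\rho(J)$.

For $R\ge0$, define the set of *structureless vectors*
$$\mathcal N_R=\big\{x:\ \|\mathrm P_Kx\|^2\le d_K+R\ \text{ for all }K\in\mathcal I\big\}.$$
Its largest sections and projections by sums of two structures are measured by
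$$\omega(R)=\max_{I,J\in\mathcal I_R}\ \max_{x\in\mathcal N_R\cap(\mathbb L_I+\mathbb L_J)}\|x\|^2,\qquad
\gamma(R)=\max_{I,J\in\mathcal I_R}\ \sup_{x\in\mathcal N_R}\|\mathrm P_{IJ}x\|^2 .$$
The *section constant* and the *projection constant* of the family are
$$\Omega=1\vee\sup_{R\ge1}\frac{\omega(R)}R,\qquad \Gamma=1\vee\sup_{R\ge1}\frac{\gamma(R)}R .$$

Clearly $\Omega\le\Gamma$. Both are finite, since (1.1) holds up to a factor depending on the pair $I,J$. The issue is whether they stay bounded as the family grows. Note also that $\omega(R)\ge R$ whenever $\Theta_R$ contains a nonzero vector.

### 3.3. Construction of the procedures

Put $A^2=\alpha^{-1}\big(2\nu+6+\log(10C_\nu^2)\big)$. For $R\ge1$ let
$$\mathcal B_R=\operatorname{conv}\bigcup_K\big\{w\in\mathbb L_K:\|w\|^2\le(d_K+R)^{-1}\big\},\qquad \|x\|_R=\max_{w\in\mathcal B_R}\langle w,x\rangle .$$
Then $\mathcal N_R=\{x:\|x\|_R\le1\}$. By the bipolar theorem, $\mathcal B_R$ is the polar of $\mathcal N_R$. Every $w\in\mathcal B_R$ satisfies $\|w\|\le R^{-1/2}$.

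**The residual estimator.** Let $R\ge1$ be an integer and $I,J\in\mathcal I_R$. Then $\|\cdot\|_R$ is a norm on $\mathbb L_I+\mathbb L_J$, a space of dimension at most $2R$. Take a $1/2$-net of its unit sphere, in this norm, with at most $5^{2R}$ points. For each net point $v$ choose $w\in\mathcal B_R$ with $\langle w,v\rangle=1$.

Let $\mathcal W_R$ collect these vectors $w$ over all pairs $I,J$. Since $|\mathcal I_R|\le C_\nu e^{\nu R}$, we have
$$|\mathcal W_R|\le C_\nu^2e^{(2\nu+4)R},\qquad \|v\|_R\le2\max_{w\in\mathcal W_R}|\langle w,v\rangle|\quad\text{for all }v\in\Theta_R-\Theta_R. \tag{3.1}$$

Call $u\in\Theta_R$ *$R$-admissible* if
$$|\langle w,Y-u\rangle|\le(A+1)\sigma\quad\text{for all }w\in\bigcup_{R'\ge R}\mathcal W_{R'}.$$
The zero vector is $R$-admissible for large $R$. Let $\hat R$ be the smallest integer $R\ge1$ for which an $R$-admissible vector exists, and let $\hat\theta$ be a measurable choice of such a vector.

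**Penalization and model averaging.** As in [4], for $\lambda>0$ let $\hat I$ minimize
$$\operatorname{crit}(I)=\|Y-\mathrm P_IY\|^2+\lambda\sigma^2\rho(I).$$
Let $\tilde\pi(I)\propto e^{-\operatorname{crit}(I)/(2\sigma^2)}$ be probability weights, and put
$$\check\theta=\mathrm P_{\hat I}Y,\qquad\tilde\theta=\sum_I\tilde\pi(I)\,\mathrm P_IY .$$

## 4. Main results

### 4.1. The optimal local rate

**Theorem 1.**

(i) *For every integer $R\ge1$ and every $\theta$ with $r^2(\theta)\le\sigma^2R$,*
$$\mathbb P_\theta\Big(\|\hat\theta-\theta\|>\sigma\sqrt R+4(A+1)\sigma\sqrt{\omega(R)}\Big)\le\tfrac15e^{-R}.$$

(ii) *Let $R\ge1$ and $\mathcal I_R\ne\varnothing$. There is a law in $\mathcal P$ under which every estimator $T$ satisfies*
$$\sup_{\theta\in\Theta_R}\mathbb P_\theta\big(\|T-\theta\|^2\ge\sigma^2\omega(R)\big)\ge\tfrac14e^{-R}.$$
*If $x\in\mathcal N_0\cap(\Theta_R-\Theta_R)$, the same holds with $\|x\|^2$ in place of $\omega(R)$ and $1/2$ in place of $e^{-R}/4$.*

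Thus, under (A1), the oracle rate $\sigma^2R$ has to be replaced by $\sigma^2\omega(R)$. The lower bound holds even when the law of the noise is known.

Say that $T$ has the *oracle property* with constants $C,H\ge1$ if, for all $\theta$, all laws in $\mathcal P$ and all $M\ge1$,
$$\mathbb P_\theta\big(\|T-\theta\|^2>C(r^2(\theta)+M\sigma^2)\big)\le He^{-M}.$$
Up to renaming constants, this is the estimation claim of [4, Theorem 4.1].

**Corollary 1.** *The estimator $\hat\theta$ has the oracle property with $C=2(4A+5)^2\Omega$ and $H=1$. Conversely, if any estimator has it with constants $C,H$, then $\Omega\le(2+\log 5H)\,C$.*

**Remark 1.** Boundedness of $\Omega$ means that every $v\in\mathbb L_I+\mathbb L_J$ is *correlated* with some structure of comparable size. That is, $\|\mathrm P_Kv\|\gtrsim\|v\|$ for some $K$ with $d_K\lesssim1+\rho(I)+\rho(J)$. Unlike in (A3), $K$ may depend on $v$, and $\mathbb L_K$ need not contain $v$.

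### 4.2. Penalization and model averaging

**Theorem 2.**

(i) *Let $\lambda\ge64A^2\Gamma$. For all $\theta$ and $M\ge1$, with probability at least $1-e^{-M}$,*
$$\|\check\theta-\theta\|^2+\lambda\sigma^2\rho(\hat I)\le3\lambda\big(r^2(\theta)+M\sigma^2\big),$$
$$\|\tilde\theta-\theta\|^2\le6\lambda\big(r^2(\theta)+M\sigma^2\big)+8\sigma^2\log C_\nu .$$

(ii) *Conversely, let $\lambda>0$ and $C_1,C_2,H\ge1$. Suppose that for all $\theta$, all laws in $\mathcal P$ and all $M\ge1$, with probability at least $1-He^{-M}$,*
$$\|\check\theta-\theta\|^2\le C_1\big(r^2(\theta)+M\sigma^2\big),\qquad \sigma^2\rho(\hat I)\le C_2\big(r^2(\theta)+M\sigma^2\big).$$
*Then $\Gamma\le2\lambda+4(2+\log5H)^2C_1C_2$.*

**Remark 2.** Penalization can fail when the oracle rate is attainable. Add the line $\mathbb L_3=\mathbb R(e_2+e_3)$ to the example of Section 1, with $d\equiv\rho\equiv1$ and $\varepsilon\le1/3$. The vector $(e_2-e_3)/\varepsilon\in\mathcal N_0$ shows that $\Gamma\ge\varepsilon^{-2}$.

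On $\mathbb L_1+\mathbb L_2$ we have $\|x\|^2=\|\mathrm P_1x\|^2+2\|\mathrm P_3x\|^2$. On $\mathbb L_i+\mathbb L_3$, $i=1,2$, we have $\|x\|^2\le(\|\mathrm P_ix\|^2+\|\mathrm P_3x\|^2)/(1-\varepsilon)$. Hence $\Omega\le6$. No choice of $\lambda$ helps, since $\rho$ is constant.

### 4.3. Confidence ball under EBR

Fix $\tau\ge5\lambda$ and let $I_*$ minimize $\|\theta-\mathrm P_I\theta\|^2+\tau\sigma^2\rho(I)$. The EBR classes are
$$\Theta_{\rm eb}(t)=\big\{\theta:\|\theta-\mathrm P_{I_*}\theta\|^2\le t\sigma^2(1+\rho(I_*))\big\},\qquad t\ge0 .$$
To the squared radius used in [4] we add a term that measures the structure left in the residual:
$$\hat r^2=\sigma^2\big(1+\rho(\hat I)\big)+\hat\Delta,\qquad
\hat\Delta=\max_J\Big(\lambda^{-1}\|\mathrm P_{\hat IJ}(Y-\check\theta)\|^2-\sigma^2\rho(J)\Big)_+ .$$

**Theorem 3.** *Let $\lambda\ge64A^2\Gamma$. For all $M\ge1$ and $t\ge0$,*
$$\sup_{\theta\in\Theta_{\rm eb}(t)}\mathbb P_\theta\Big(\|\check\theta-\theta\|^2>6\lambda(t+1)(\hat r^2+M\sigma^2)\Big)\le e^{-M},$$
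$$\sup_{\theta\in\mathbb R^N}\mathbb P_\theta\Big(\hat r^2>8\big(r^2(\theta)+M\sigma^2\big)\Big)\le e^{-M}.$$

**Remark 3.** Suppose the noise is sub-gaussian, that is, $\mathbb Ee^{\alpha\langle v,\xi\rangle^2}\le e$ for all unit vectors $v$. Then (5.1) below holds for every $w=v/\sqrt R$, and the proof of Lemma 3 works with 1 in place of $\Gamma$. So Theorems 2(i) and 3 hold for *every* family as soon as $\lambda\ge64A^2$. In particular, the estimation rates in the Gaussian and Bernoulli examples of [4] are unaffected.

## 5. Proofs

By rescaling we take $\sigma=1$.

### 5.1. Technical lemmas

**Lemma 1.** *If $R\ge1$, $\mathcal W\subseteq\mathcal B_R$ and $|\mathcal W|\le C_\nu^2e^{(2\nu+4)R}$, then*
$$\mathbb P\Big(\max_{w\in\mathcal W}|\langle w,\xi\rangle|>A\Big)\le e^{-R}/10.$$

*Proof.* We claim that
$$\mathbb E\exp\{\alpha R\langle w,\xi\rangle^2\}\le e^R,\qquad w\in\mathcal B_R. \tag{5.1}$$
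The left side is convex in $w$, so we may assume that $w\in\mathbb L_K$ and $\|w\|^2\le(d_K+R)^{-1}$. By Jensen's inequality and (A1), it is then at most
$$\big(\mathbb Ee^{\alpha\|\mathrm P_K\xi\|^2}\big)^{R/(d_K+R)}\le e^R.$$
By Markov's inequality, the probability in the lemma is at most
$$|\mathcal W|e^{(1-\alpha A^2)R}\le C_\nu^2e^{-R}(10C_\nu^2)^{-R}\le e^{-R}/10.\qquad\square$$

**Lemma 2.** *Let $x\in\mathcal N_R$. The law with mass $e^{-R}/4$ at each of $\pm x$ and the remaining mass at $0$ belongs to $\mathcal P$. If $x\in\mathcal N_0$, so does the law with mass $1/2$ at each of $\pm x$.*

*Proof.* Both laws are centered, and there is nothing to check when $\mathbb L_K=\{0\}$. Otherwise $d_K\ge1$, and for the first law $\mathbb Ee^{\alpha\|\mathrm P_K\xi\|^2}\le1+e^{d_K}/2\le e^{d_K}$. The second claim is immediate. $\square$

**Lemma 3.** *For $M\ge1$, the event*
$$E_M=\big\{\|\mathrm P_{IJ}\xi\|^2\le8A^2\Gamma\,(\rho(I)+\rho(J)+M)\ \text{ for all }I,J\big\}$$
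*has probability at least $1-e^{-M}$.*

*Proof.* Fix an integer $R\ge M$. For $I,J\in\mathcal I_R$, take a Euclidean $1/2$-net of the unit sphere of $\mathbb L_I+\mathbb L_J$ with at most $5^{2R}$ points. Each net point $v$ satisfies $\langle v,x\rangle\le\sqrt{\Gamma R}$ for all $x\in\mathcal N_R$, so $v/\sqrt{\Gamma R}\in\mathcal B_R$.

By Lemma 1, outside an event of probability at most $e^{-R}/10$, we have $\|\mathrm P_{IJ}\xi\|\le2A\sqrt{\Gamma R}$ for all these pairs. Take the union over $R\ge M$. For a given pair, apply the bound with $R=\lceil\rho(I)+\rho(J)+M\rceil\le2(\rho(I)+\rho(J)+M)$. $\square$

### 5.2. Proofs of the theorems

Write $u_o=\mathrm P_{I_o}\theta$.

*Proof of Theorem 1.* (i) By Lemma 1, with probability at least $1-e^{-R}/5$ we have $|\langle w,\xi\rangle|\le A$ for all $w\in\bigcup_{R'\ge R}\mathcal W_{R'}$. For these $w$ we also have $|\langle w,\theta-u_o\rangle|\le1$, because $\|\theta-u_o\|^2\le R$. Hence $u_o$ is $R$-admissible.

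It follows that $\hat R\le R$, so $\hat\theta$ is $R$-admissible too. By (3.1), $\|\hat\theta-u_o\|_R\le4(A+1)$. Therefore $\|\hat\theta-u_o\|\le4(A+1)\sqrt{\omega(R)}$, which gives the claim.

(ii) Let $x$ attain $\omega(R)$, and write $2x=\theta'-\theta$ with $\theta,\theta'\in\Theta_R$. Use the first law of Lemma 2. Under either parameter, $Y=\theta+x=\theta'-x$ with probability at least $e^{-R}/4$. The value of $T$ at this point is at distance at least $\|x\|$ from one of the two parameters. For $x\in\mathcal N_0$, use the second law. $\square$

*Proof of Corollary 1.* For the first claim, apply Theorem 1(i) with $R=\lceil r^2(\theta)+M\rceil\le2(r^2(\theta)+M)$.

For the second, take $M=R+\log5H$, so that $He^{-M}<e^{-R}/4$. Since $r^2(\theta)\le R$ on $\Theta_R$, Theorem 1(ii) forces $\omega(R)\le C(R+M)$. $\square$

*Proof of Theorem 2.* (i) Work on $E_M$. Fix $I$, and put $u=\mathrm P_IY$ and $Q(I)=\|u-\theta\|^2+\lambda\rho(I)$. Then
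$$2\langle\xi,u-u_o\rangle\le\tfrac14\|u-u_o\|^2+4\|\mathrm P_{II_o}\xi\|^2
\le\tfrac12\|u-\theta\|^2+\tfrac12\|u_o-\theta\|^2+\tfrac\lambda2\big(\rho(I)+\rho(I_o)+M\big).$$
Since $\operatorname{crit}(I_o)\le\|Y-u_o\|^2+\lambda\rho(I_o)$, expanding the squares gives
$$\operatorname{crit}(I)-\operatorname{crit}(I_o)\ge\tfrac12Q(I)-\tfrac32\lambda\big(r^2(\theta)+M\big).$$
Taking $I=\hat I$ proves the first bound.

The last display also gives $\tilde\pi(I)\le\exp\{-Q(I)/4+3\lambda(r^2(\theta)+M)/4\}$. As $\lambda\ge8\nu$, (A2) yields
$$\sum_I\tilde\pi(I)e^{Q(I)/8}\le C_\nu\exp\{3\lambda(r^2(\theta)+M)/4\}.$$
The second bound follows from Jensen's inequality and $\|\tilde\theta-\theta\|^2\le\sum_I\tilde\pi(I)Q(I)$.

(ii) Put $h=2+\log5H$. Let $R\ge1$, $I,J\in\mathcal I_R$ and $x\in\mathcal N_R$. Write $\mathrm P_{IJ}x=\theta'-\theta$ with $\theta\in\mathbb L_I$ and $\theta'\in\mathbb L_J$.

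Use the first law of Lemma 2 and $M=R+\log5H$. The point $Y=\theta+x$ has probability greater than $He^{-M}$, so at this point
$$\|\check\theta-\theta\|^2\le C_1hR,\qquad\rho(\hat I)\le R':=C_2hR .$$
We also have $\|Y-\check\theta\|^2\le\|Y-\theta'\|^2+\lambda R$ and $x\in\mathcal N_{R'}$. Hence
$$\begin{aligned}\|\mathrm P_{IJ}x\|^2&=\|Y-\theta\|^2-\|Y-\theta'\|^2\le2\langle x,\check\theta-\theta\rangle+\lambda R\\
&\le2\|\mathrm P_{I\hat I}x\|\,\|\check\theta-\theta\|+\lambda R\le\big(2h\sqrt{\Gamma C_1C_2}+\lambda\big)R .\end{aligned}$$
Taking suprema gives $\Gamma\le2h\sqrt{\Gamma C_1C_2}+\lambda\le\Gamma/2+2h^2C_1C_2+\lambda$. Since $\Gamma$ is finite, the claim follows. $\square$

*Proof of Theorem 3.* Work on $E_M$, and write $\hat\rho=\rho(\hat I)$ and $\rho_*=\rho(I_*)$. For every $J$,
$$\lambda^{-1}\|\mathrm P_{\hat IJ}(Y-\check\theta)\|^2\le2\lambda^{-1}\|\theta-\check\theta\|^2+\tfrac14(\hat\rho+\rho(J)+M).$$
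Thus $\hat r^2\le1+2Q(\hat I)/\lambda+M/4\le8(r^2(\theta)+M)$, which is the size relation.

For coverage we first show that $1+\rho_*\le2\hat r^2+M$. We may assume that $\rho_*>\hat\rho$. With $\mathrm P=\mathrm P_{\hat II_*}$, the definition of $I_*$ gives
$$\|\mathrm P(\theta-\check\theta)\|^2\ge\|\mathrm P\theta\|^2-\|\mathrm P_{\hat I}\theta\|^2\ge\|\mathrm P_{I_*}\theta\|^2-\|\mathrm P_{\hat I}\theta\|^2\ge5\lambda(\rho_*-\hat\rho).$$
Take $J=I_*$ in the definition of $\hat\Delta$ and use $\|a+b\|^2\ge\|a\|^2/2-\|b\|^2$. This gives
$$\hat\Delta\ge\tfrac52(\rho_*-\hat\rho)-\tfrac18(\hat\rho+\rho_*+M)-\rho_*=\tfrac{11}8\rho_*-\tfrac{21}8\hat\rho-\tfrac M8,$$
so $\rho_*\le2(\hat\Delta+\hat\rho)+M$, as required.

For $\theta\in\Theta_{\rm eb}(t)$ we conclude that $r^2(\theta)\le(t+1)(1+\rho_*)\le(t+1)(2\hat r^2+M)$. Insert this into the first bound of Theorem 2(i), which holds on $E_M$. $\square$

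# Part II. Applications

Two cases are immediate. Condition (A3) gives $\Gamma\le3$, which covers the smoothness and sparsity structures. Commuting projections give $\Gamma\le4$ by (1.1). This covers submatrix sparsity [4, Section 20], where (A3) fails: the only structure containing both a full row and a full column is the whole space. The following structures require more work.

## 6. Signal+noise with multi-level sparsity structure

Fix $m\ge2$. A structure is a partition $I=(I_0,\dots,I_m)$ of $[n]$, with empty parts allowed. The space $\mathbb L_I$ consists of the vectors that are constant on each of $I_1,\dots,I_m$. The majorant of [4, Section 14] is
$$\rho(I)=(|I_0|+m)\wedge n+\log\binom n{|I_0|,\dots,|I_m|}+\log\binom{n+m}m .$$
Coverage under EBR was left open there, because the common refinement of two structures can have $m^2$ levels.

**Theorem 4.** *For all $n$ and $m$, and any $d_I$ allowed by (A2), we have $\Gamma\le195$. Hence Theorems 2(i) and 3 hold with constants free of $n$ and $m$.*

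*Proof.* Call an integer $j$ a *scale* of a finite set of reals if two of its points have distance in $(2^{j-1},2^j]$. A set of $q$ points has at most $2(q-1)$ scales. Indeed, choose one such pair for each scale of a given parity. These pairs form a forest: in a cycle the longest edge would exceed $2^{j-1}$, while the others would sum to at most $2^{j-2}+2^{j-4}+\dots<2^{j-1}$.

Let $I,J\in\mathcal I_R$, $x\in\mathcal N_R$ and $v\in\mathbb L_I+\mathbb L_J$. Call $K\in\mathcal I$ *subordinate* if its parts are unions of cells $I_a\cap J_b$ and $K_0\subseteq S:=I_0\cup J_0$. The multinomial coefficient of such a $K$ is at most that of the common refinement, which is at most the product of those of $I$ and $J$. So $\rho(K)\le2R$, and
$$|\langle x,u\rangle|\le\sqrt{3R}\,\|u\|,\qquad u\in\mathbb L_K. \tag{6.1}$$

Write $v=v'+v''$, where $v'$ is the restriction of $v$ to $S$. Then $v'$ lies in a subordinate structure. The vector $v''$ is constant on the cells, and its nonzero entries are differences of points from a set of at most $2m$ reals.

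Let $U$ be uniform on $(0,1)$. If $2^{j-1}<|v_i''|\le2^j$, set
$$\tilde v_i=\operatorname{sign}(v_i'')\,2^j\,1\{|v_i''|>2^jU\},$$
and set $\tilde v_i=0$ if $v_i''=0$. Then $\mathbb E\tilde v=v''$ and $\|\tilde v\|\le2\|v''\|$. By the first paragraph, $\tilde v$ has fewer than $8m\le16(m-1)$ distinct nonzero values.

Thus $\tilde v$ is a sum of 16 disjointly supported vectors, each with at most $m-1$ nonzero values and each in a subordinate structure. Their norms sum to at most $4\|\tilde v\|$. By (6.1),
$$|\langle x,v\rangle|\le\sqrt{3R}\,\big(\|v'\|+8\|v''\|\big)\le\sqrt{195R}\,\|v\|.\qquad\square$$

## 7. Regression with tree structure

Consider regression on the grid $[k]^2$, $k\ge4$, with the following design. A point $(a,b)$ is observed $3k$ times if $a+b$ is even, and once otherwise.

A structure $I$ is a partition of the grid into $|I|$ rectangles by recursive axis-parallel splits. The space $\mathbb L_I$ consists of the regression functions that are constant on these rectangles. Take $d_I=\dim\mathbb L_I=|I|$ and $\rho(I)=|I|\log k$. There are at most $k^{4s}$ partitions with $s$ leaves, so (A2) holds with $\nu=5$ and $C_\nu=1$.

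For Gaussian noise, a tree with $s$ leaves is estimated with squared error $O(\sigma^2s\log k)$; see Remark 3 and cf. [12]. Under (A1) the number of leaves is squared.

**Theorem 5.** *For $4\le s\le k$ and $R=\lceil s\log k\rceil$,*
$$R\vee(s^2/8)\le\omega(R)\le\gamma(R)\le R+s^2 .$$
*Moreover, there is a law in $\mathcal P$ under which every estimator has squared error at least $\sigma^2s^2/8$ with probability at least $1/2$, at some tree with at most $s$ leaves.*

*Proof.* The family $\mathcal I_R$ consists of the trees with at most $s$ leaves. The common refinement of two of them is a tree with at most $s^2$ leaves, which gives the upper bound.

For the lower bound, let
$$x(a,b)=1\{a\text{ odd}\}-1\{b\text{ odd}\}\quad\text{on }[s-2]^2,$$
and let $x=0$ elsewhere. Each of the two terms, extended by zero, is a tree with at most $s$ leaves. The function $x$ vanishes at the replicated points, and $\|x\|^2=\lfloor(s-2)^2/2\rfloor\ge s^2/8$.

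Consider a rectangle that meets $[s-2]^2$ in $h\times w$ points. The sum of $x$ over its observations has modulus at most $(h+w)/2\le h\vee w$. If $hw\ge2$, the rectangle contains at least $hw/3$ replicated points, and hence at least $(h\vee w)^2$ observations. So the squared sum divided by the number of observations is at most 1. This is also true when $hw\le1$.

Therefore $\|\mathrm P_Kx\|^2\le|K|$ for every $K$, that is, $x\in\mathcal N_0$. Now apply Theorem 1(ii). $\square$

## 8. Matrix+noise with clustering structure: biclustering

Here $\theta$ is an $n\times n$ matrix. A structure consists of a partition of the rows into $s_1$ classes and a partition of the columns into $s_2$ classes. The space $\mathbb L_I$ of block-constant matrices has dimension $s_1s_2$. The majorant of [4, Section 21] is
$$\rho(I)=s_1s_2+1\{s_1<n\}\,n\log s_1+1\{s_2<n\}\,n\log s_2 .$$

**Theorem 6.** *Let $d_I$ be any sequence allowed by (A2), for example $d_I=\dim\mathbb L_I$.*

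(i) *For all $n\ge2$, we have $\Gamma\lesssim\log n$.*

(ii) *For infinitely many $n$ there is an $R\ge1$ such that*
$$\omega(R)\gtrsim R\,\frac{\log\log n}{(\log\log\log n)^2}.$$
*If $d_I=\rho(I)$, a vector of $\mathcal N_0\cap(\Theta_R-\Theta_R)$ attains this lower bound, so the loss occurs with probability $1/2$.*

By Corollary 1, no estimator has the oracle property for biclustering with constants free of $n$.

### 8.1. The upper bound

We use the following fact. There is an absolute constant $C_0$ such that, for each $\Delta>0$, any $k\ge2$ points of a Euclidean space admit a random partition into cells of diameter at most $\Delta$ that separates any two points $p,q$ with probability at most
$$C_0\sqrt{\log k}\,\|p-q\|/\Delta .$$
In $\mathbb R^d$ this is proved in [9] with $\sqrt d$ in place of $\sqrt{\log k}$. The Johnson–Lindenstrauss lemma [17] reduces the dimension to $O(\log k)$ with distortion 2.

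**Lemma 4.** *Let $\mathcal A$ be a set of $k\ge2$ points in a Euclidean space $\mathbb H$, and let $\phi$ be a linear functional on $\mathbb H^n$. Suppose that $|\phi(u)|\le b\|u\|$ whenever $u$ has at most $14k+1$ distinct rows. Then $|\phi(v)|\lesssim b\sqrt{\log k}\,\|v\|$ for every $v$ whose rows lie in $\mathcal A-\mathcal A$.*

*Proof.* There are finitely many such $v$. Let $F$ be the largest value of $|\phi(v)|/\|v\|$ among the nonzero ones.

Construct nested sets $\mathcal A_{j+1}\subseteq\mathcal A_j\subseteq\mathcal A$, $j\in\mathbb Z$, starting from a single point for large $j$. Take $\mathcal A_j$ to be a maximal set with pairwise distances greater than $2^{j-5}$.

Call $p\in\mathcal A_j$ *active at $j$* if another point of $\mathcal A_j$ lies within $2^{j+1}$ of it. For the active points that belong to $\mathcal A_{j+7}$, these neighbours are distinct and lie outside $\mathcal A_{j+7}$. So at most $2|\mathcal A_j\setminus\mathcal A_{j+7}|$ points are active at $j$. In total there are at most $14k$ active pairs $(p,j)$.

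Consider a nonzero row $v_i=p_i-q_i$, and define $j=j(i)$ by $2^{j-1}<\|v_i\|\le2^j$. Choose $p_i',q_i'\in\mathcal A_j$ within $2^{j-5}\le\|v_i\|/16$ of $p_i,q_i$. Then $0<\|p_i'-q_i'\|\le2^{j+1}$, so both points are active at $j$.

For each $j$, take a random partition of $\mathcal A$ as above with $\Delta=2^{j+3}C_0\sqrt{\log k}$. Call row $i$ *cut* if the partition for $j(i)$ separates $p_i'$ from $q_i'$. This has probability at most $1/4$. So we can fix the partitions in such a way that the restriction $v^{\rm cut}$ of $v$ to the cut rows has norm at most $\|v\|/2$.

Fix a representative in each cell. For an uncut nonzero row, let $c_i$ represent the cell containing $p_i'$ and $q_i'$. Then
$$v_i=(p_i-p_i')-(q_i-q_i')+(p_i'-c_i)-(q_i'-c_i).$$
Accordingly $v=v^{\rm cut}+y-y'+u-u'$, where the last four matrices vanish on all other rows.

The rows of $v^{\rm cut}$, $y$ and $y'$ lie in $\mathcal A-\mathcal A$, and $\|y\|,\|y'\|\le\|v\|/16$. Each nonzero row of $u$ or $u'$ is determined by an active pair, and $\|u\|,\|u'\|\le16C_0\sqrt{\log k}\,\|v\|$. Hence
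$$F\le\tfrac58F+32C_0\,b\sqrt{\log k}.\qquad\square$$

*Proof of Theorem 6(i).* Let $x\in\mathcal N_R$. Let $I,J\in\mathcal I_R$ have class numbers $(s_1,s_2)$ and $(s_1',s_2')$, with $s_1'\le s_1$. Take $v=a-b$ with $a\in\mathbb L_I$ and $b\in\mathbb L_J$, and let $\Pi$ average the rows over the row classes of $J$. Since $\Pi b=b$,
$$v=(a-\Pi a)+(\Pi a-b)=(v-\Pi v)+\Pi v,$$
and both terms have norm at most $\|v\|$.

If $s_1\in\{1,n\}$, the first term lies in $\mathbb L_I$. Otherwise, let $\mathbb H$ be the space of vectors that are constant on the column classes of $I$. The rows of the first term are differences of at most $2s_1$ points of $\mathbb H$. Any element of $\mathbb H^n$ with at most $29s_1$ distinct rows lies in a structure of complexity at most $29R$. So Lemma 4 applies to $\phi=\langle x,\cdot\rangle$ with constant $\sqrt{30R}$.

For the second term, let $\bar s=s_2\vee s_2'$. Let $K$ combine the row partition of $J$ with whichever of the two column partitions has $\bar s$ classes. Since $s_1'\bar s\le R$, we have $\rho(K)\le3R$. If $\bar s\in\{1,n\}$, the second term lies in $\mathbb L_K$. Otherwise its columns are differences of at most $2\bar s$ vectors that are constant on the row classes of $J$, and Lemma 4 applies to the columns in the same way.

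Altogether, $|\langle x,v\rangle|\lesssim\sqrt{R\log n}\,\|v\|$. $\square$

### 8.2. The lower bound

We construct $k$ points together with many more than $k$ differences between them that are pairwise almost orthogonal, up to sign. The matrix with these differences as rows is a difference of two matrices with $k$ row classes each. Yet clustering its rows into $O(k)$ classes captures almost none of its norm.

*Proof of Theorem 6(ii).* Let $g$ be a large integer and put $\varepsilon=(\log g)/g$. All inequalities below are meant for sufficiently large $g$.

**Step 1: the index set.** By the Erdős–Sachs theorem [13], there is a connected $g^2$-regular graph $(\mathsf V,\mathsf E)$ of girth at least $g$ with $|\mathsf V|\le4g^{2g}$. Thus $g^4/2\le|\mathsf E|\le2g^{2g+2}$.

Identify subsets of $\mathsf E$ with vectors in $\mathbb F_2^{\mathsf E}$. The cycle space $\mathcal Z$ has dimension $|\mathsf E|-|\mathsf V|+1$, and each of its nonzero elements has at least $g$ edges.

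Fix a vertex $o$. For $a\in\mathsf V$, let $\mathcal X_a$ consist of the edge sets whose odd-degree vertices form the set $\{o\}\triangle\{a\}$. These are distinct cosets of $\mathcal Z$. Put
$$\mathcal X=\bigcup_a\mathcal X_a,\qquad k=|\mathcal X|,\qquad\ell=\log k,\qquad m=\lceil\ell^6\rceil,\qquad n=\lceil km/\ell\rceil .$$
Then $2^{0.9|\mathsf E|}\le k\le2^{|\mathsf E|}$, $\ell\ge g^2$, $m\le k$ and $\varepsilon|\mathsf E|\ge|\mathsf E|^{1/2}$.

Rows will be indexed by the $n_0=kg^2$ pairs $i=(z,e)$, where $z\in\mathcal X_a$ and $e$ is an edge at $a$. Note that $z+e\in\mathcal X$. We call $(z+e,e)$ the *reverse* of $i$.

**Step 2: the matrix.** Let $c_1,\dots,c_m$ be independent random subsets of $\mathsf E$, each containing every edge independently with probability $\varepsilon$. Define
$$f(z)=\tfrac12\big((-1)^{|z\cap c_t|}\big)_{t\in[m]},\qquad U_{(z,e)}=f(z)-f(z+e)=\big((-1)^{|z\cap c_t|}1\{e\in c_t\}\big)_{t\in[m]}.$$
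For $i=(z,e)$ and $j=(z',e')$, put $\mu_{ij}=\mathbb E\langle U_i,U_j\rangle/m$. Independence gives
$$|\mu_{ij}|=\varepsilon^{|\{e,e'\}|}(1-2\varepsilon)^{|(z+z')\setminus\{e,e'\}|}.$$
So $\mu_{ii}=\varepsilon$, and $|\mu_{ij}|\le\varepsilon$ always.

If $j$ is neither $i$ nor its reverse, then $|\mu_{ij}|\le\varepsilon^2$. This is clear when $e\ne e'$. When $e=e'$, one of $z+z'$ and $z+z'+e$ is a nonzero element of $\mathcal Z$. The exponent of $1-2\varepsilon$ is then at least $g-1$, and $(1-2\varepsilon)^{g-1}\le1/g\le\varepsilon$.

If $|z+z'|>|\mathsf E|/20$, then $|\mu_{ij}|\le\ell^{-2}$. For a fixed $i$, at most $g^22^{0.29|\mathsf E|}\le\sqrt k$ indices $j$ have $|z+z'|\le|\mathsf E|/20$.

By Hoeffding's inequality, $|\langle U_i,U_j\rangle-m\mu_{ij}|\le m\ell^{-2}$ for all $i,j$, except with probability at most $2n_0^2e^{-\ell^2/2}=o(1)$. Note that $\ell^{-2}\le\varepsilon^2/\ell$.

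The inner product of columns $t\ne t'$ of $U$ is
$$\sum_{a\in\mathsf V}\ \sum_{e\ni a}1\{e\in c_t\cap c_{t'}\}\sum_{z\in\mathcal X_a}(-1)^{|z\cap(c_t+c_{t'})|}.$$
It vanishes unless $c_t+c_{t'}\in\mathcal Z^\perp$. That event has probability at most $2^{|\mathsf V|}(1-\varepsilon)^{|\mathsf E|}\le e^{-\varepsilon|\mathsf E|/2}$.

Column $t$ has squared norm $n_0|c_t|/|\mathsf E|$, which exceeds $2\varepsilon n_0$ with probability at most $e^{-\varepsilon|\mathsf E|/3}$. Both of these probabilities are $o(m^{-2})$.

We can therefore fix a realization with the following properties, where $T=\varepsilon mn_0$.

- (a) $\|U\|^2\ge T/2$, and $|\langle U_i,U_j\rangle|\le2\varepsilon m$ for all $i,j$.
- (b) For each $i$, at most two indices $j$ have $|\langle U_i,U_j\rangle|>2\varepsilon^2m$.
- (c) For each $i$, at most $\sqrt k$ indices $j$ have $|\langle U_i,U_j\rangle|>2\varepsilon^2m/\ell$.
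- (d) $\|U\|_{\rm op}^2\le2T/m$.

Pad $U$ with zeros to an $n\times n$ matrix. It is the difference of two matrices, each with at most $k+1$ distinct rows and at most $m+1$ distinct columns. Hence $U\in\Theta_R-\Theta_R$ for $R=4km$.

**Step 3: the matrix is structureless.** Let $K$ have class numbers $(s_1,s_2)$. Then $\|\mathrm P_KU\|^2$ is at most $\sum_S|S|^{-1}\|\sum_{i\in S}U_i\|^2$, where $S$ runs over the row classes of $K$.

Suppose each row has inner product exceeding $\eta$ in modulus with at most $B$ rows. Then, by (a), the last sum is at most $2\varepsilon mBs_1+\eta n_0$. Also, averaging over the column classes is a projection of rank $s_2$. So (b), (c) and (d) give
$$\frac{\|\mathrm P_KU\|^2}T\le\min\Big\{\frac{4s_1}{kg^2}+2\varepsilon,\ \ \frac{2s_1}{\sqrt k}+\frac{2\varepsilon}\ell,\ \ \frac{2s_2}m\Big\}. \tag{8.1}$$
The smaller of $4s_1/(kg^2)$ and $2s_2/m$ is at most their geometric mean, which is at most $2\varepsilon(1+s_1s_2/(km))$. Thus
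$$\|\mathrm P_KU\|^2\le\frac{4\varepsilon T}{km}\,(km+\dim\mathbb L_K). \tag{8.2}$$

We also claim that
$$\|\mathrm P_KU\|^2\le\frac{16\varepsilon T}{km}\,\rho(K). \tag{8.3}$$
There are four cases.

- If $s_1=1$, then $\mathrm P_KU=0$, since each row cancels with its reverse.
- If $2\le s_1<k^{1/4}$, the second term in (8.1) is at most $3\varepsilon/\ell$, while $\rho(K)\ge n\log2\ge km/(2\ell)$.
- If $k^{1/4}\le s_1<n$, then $\rho(K)\ge s_1s_2+km/4$, and (8.2) applies.
- If $s_1=n$, then $\rho(K)\ge kms_2/\ell$. The third term in (8.1) suffices, because $2\ell/m\le\varepsilon$.

Put $x=\big(km/(16\varepsilon T)\big)^{1/2}U$. By (8.2), $x\in\mathcal N_R$. By (8.3), $x\in\mathcal N_0$ when $d=\rho$. By (a),
$$\|x\|^2\ge\frac{km}{32\varepsilon}=\frac R{128}\cdot\frac g{\log g}.$$
Finally, $\log n\le2\ell\le2|\mathsf E|$, so $\log\log n\le3g\log g$. Since $y/\log^2y$ is increasing for large $y$,
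$$\frac{\log\log n}{(\log\log\log n)^2}\le\frac{3g}{\log g}.$$
As $n\to\infty$ with $g$, the proof is complete. $\square$

**Remark 4.** The same lower bound holds for clustering the rows alone, as in the multi-task model of [4, Section 23]. Do not pad the columns, and use the majorant $s_1m+1\{s_1<n\}\,n\log s_1$. Step 3 then applies with $s_2=m$.
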